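\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vt}{\boldsymbol{t}}
\newcommand{\vz}{\boldsymbol{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{Lossless quadratic binding of a pair in subquadratic dimension:\\
a power saving in Hurwitz's problem over the reals}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
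A vector symbolic architecture binds two $N$-dimensional vectors into the activity of $N_c$ neurons, and later retrieves one of them using the other as a query.
The tensor product does this without loss for a single pair, with the same weights for binding and unbinding, but it takes $N^2$ neurons. How many are really needed?
For quadratic bindings with shared weights, this is Hurwitz's problem of writing the product of two sums of $N$ squares as a sum of $N_c$ squares of real bilinear forms.
The best known upper bound has been $O(N^2/\log N)$, from the Hurwitz--Radon matrices of the 1920s. Recent subquadratic formulas in characteristic zero need complex coefficients or negative squares.
We prove that $N_c\le 29N^{1.997}$ suffices over the reals, and $O(N^{1.997})$ over the rationals.
The construction combines matrices whose commutation phases are Gauss sums with a Fourier identity for an elliptic quadric.
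It follows that the single-pair unbinding error with shared weights can fall as $(N/N_c)^{1.003}$ until it reaches its absolute minimum, whereas the octonion, holographic and random bindings have error of order $N/N_c$.
The gains are asymptotic in $N$, and they do not extend to the interference between several stored pairs.
\end{abstract}

\section{Introduction}

To remember that the key is in the drawer, a neural system has to store more than the two items ``key'' and ``drawer''. It has to store their association, in a form from which either item can call up the other. Vector symbolic architectures (VSA) model this by representing the items as vectors $\va,\vb\in\R^N$, and the association as a composition $\vc=P(\va,\vb)\in\R^{N_c}$. Several associations are stored by adding their compositions.

The two classical choices of $P$ make opposite compromises. The holographic reduced representation (HRR) keeps $N_c=N$, but its retrieval is noisy even when only one pair is stored \citep{plate}. The tensor product retrieves a single pair exactly, at the price of $N_c=N^2$ \citep{smolensky}. \citet{hs} asked which quadratic binding is best at each composition size, and whether the classical choices are optimal. They connected the question to the Hurwitz matrix equations, and found that octonion multiplication, applied block by block, improves on HRR. They also extended the octonion, holographic and random bindings to $N_c>N$. All of these use shared weights: the tensor that binds is also the tensor that unbinds. All of them have single-pair error of order $N/N_c$, so they approach the accuracy of the tensor product only when $N_c$ is of order $N^2$.

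Is that scaling unavoidable? A quadratic binding with shared weights is lossless exactly when, after rescaling,
\begin{equation}
(a_1^2+\dots+a_N^2)(b_1^2+\dots+b_N^2)=c_1^2+\dots+c_{N_c}^2,
\label{eq:sos}
\end{equation}
where each $c_i$ is a real bilinear form in $\va$ and $\vb$. Finding the smallest such $N_c$ is the problem of \citet{hurwitz98}; see \citet{shapiro} for its history. The matrices of \citet{radon} and \citet{hurwitz23} give $N_c=O(N^2/\log N)$. To our knowledge, no better order has been published over the reals.

More is known when positivity is dropped. \citet{hrubes} obtained $O(N^{1.62})$ squares with complex coefficients, and the left side of Eq.~\ref{eq:sos} is now known to be a sum of $N^{\sqrt2+o(1)}$ products of two integer bilinear forms \citep[Theorem 35]{gaspers}. Over the reals, these identities contain negative squares, so they do not give bindings with shared weights. The real and complex problems are known to have different answers already at $N=12$ \citep{zhangzhu}.

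Here we obtain a power saving for the real problem.

\begin{theorem}\label{thm:main}
For every $N\ge1$ there is a bilinear map $P:\R^N\times\R^N\to\R^{N_c}$ with
\[
N_c\le 29\,N^{1.997}
\qquad\text{and}\qquad
\|P(\va,\vb)\|=\|\va\|\,\|\vb\|\quad\text{for all }\va,\vb .
\]
If $29$ is replaced by a larger absolute constant, $P$ can be taken to have rational coefficients.
\end{theorem}

Measured against the shorter vector, the saving is larger when the two lengths differ polynomially.

\begin{theorem}\label{thm:unequal}
For every $\varepsilon>0$ there is a constant $C$ such that, whenever $N_b\ge N_a^{C}$, there is a bilinear map $P:\R^{N_a}\times\R^{N_b}\to\R^{N_c}$ with $\|P(\va,\vb)\|=\|\va\|\,\|\vb\|$ and
\[
N_c\le C\,N_a^{3/4+\varepsilon}N_b .
\]
\end{theorem}

Below, we first relate these identities to the unbinding error. We then construct the binding, and derive its consequences for smaller compositions and for the binding of more than two items. Finally, we compute its error when several pairs are stored. The proofs use only linear algebra and elementary facts about finite fields and number fields.

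\section{Quadratic binding}

We use the model of \citet{hs}. A set of $L$ pairs is stored as
\begin{equation}
\vc=\sum_{\mu=1}^L P(\va_\mu,\vb_\mu),\qquad P(\va,\vb)_l=\sum_{i,j}P_{ijl}\,a_ib_j ,
\end{equation}
where the vectors are drawn independently from $\mathcal N(0,I_N)$. We write $P_{\vb}$ for the matrix of $\va\mapsto P(\va,\vb)$. Given a second tensor $Q$ of the same shape, the query $\vb_1$ returns $\hat\va_1=Q_{\vb_1}^T\vc$. A third tensor $R$ retrieves $\vb_1$ from the query $\va_1$ in the same way. The errors are
\begin{equation}
\ell_a=\frac1N\left\langle\|\va_1-\hat\va_1\|^2\right\rangle,\qquad
\ell_b=\frac1N\left\langle\|\vb_1-\hat\vb_1\|^2\right\rangle .
\end{equation}
The binding has \emph{shared weights} if $P=Q=R$. It is \emph{lossless} if, under $L=1$, the retrieved vectors are $\hat\va=\lambda\|\vb\|^2\va$ and $\hat\vb=\lambda\|\va\|^2\vb$ for a constant $\lambda>0$. Dividing by a scalar known from the query then recovers the item exactly.

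By a \emph{formula of size} $[n_a,n_b,n]$ we mean a real bilinear map $P$ on $\R^{n_a}\times\R^{n_b}$, with at most $n$ output coordinates, such that $\|P(\va,\vb)\|=\|\va\|\,\|\vb\|$. Viewing $P$ as a matrix acting on $\va\otimes\vb$, we call $W=P^TP$ its Gram matrix. Formulas describe the most accurate bindings with shared weights (Appendix~\ref{app:floor}).

\begin{proposition}\label{prop:floor}
Under $L=1$, every quadratic binding has $\ell_a,\ell_b\ge 2/(N+2)$, whatever $N_c$ is. A binding with shared weights attains this value if and only if $\sqrt{N+2}\,P$ is a formula of size $[N,N,N_c]$. It is then lossless.
\end{proposition}

Theorem~\ref{thm:main} therefore gives a global minimizer of both single-pair errors for every $N_c\ge29N^{1.997}$.

Sharing the weights also matters for noise. Suppose that $Q_{\vb}^TP_{\vb}=\|\vb\|^2I/N$, so that $\sum_{ijl}P_{ijl}Q_{ijl}=N$. The mean squared activity of the composition is $\|P\|_F^2$, and white noise of unit variance in the composition adds $\|Q\|_F^2/N$ to $\ell_a$. By the Cauchy--Schwarz inequality, $\|P\|_F\|Q\|_F\ge N$, with equality only if $Q$ is proportional to $P$. At a given level of activity, only shared weights (up to scale) attain this bound.

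\section{Lossless binding under $L=1$}

\subsection{Binding from two positive matrices}

For a matrix $X$ on $\C^{n_a}\otimes\C^{n_b}$, let $X^\Gamma$ be its transpose on the first factor. That is, if $X$ consists of $n_b\times n_b$ blocks $X_{ij}$, then the $(i,j)$ block of $X^\Gamma$ is $X_{ji}$. The two matrices define the same biquadratic form on real vectors, an observation familiar from the theory of positive maps \citep{choi}.

\begin{lemma}\label{lem:pair}
Let $\rho,\sigma$ be Hermitian positive semidefinite matrices on $\C^{n_a}\otimes\C^{n_b}$ such that
\begin{equation}
\rho+\sigma^\Gamma=\gamma I,\qquad\gamma>0 .
\label{eq:pair}
\end{equation}
Then $W=\mathrm{Re}(\rho+\sigma)/\gamma$ is the Gram matrix of a formula of size $[n_a,n_b,2\rank\rho+2\rank\sigma]$.
\end{lemma}

\begin{proof}
For real $\va,\vb$ and $v=\va\otimes\vb$, we have $v^T\sigma^\Gamma v=v^T\sigma v$. Hence $v^TWv=\|v\|^2=\|\va\|^2\|\vb\|^2$. The matrix $W=(\rho+\bar\rho+\sigma+\bar\sigma)/(2\gamma)$ is real and positive semidefinite, of rank at most $2\rank\rho+2\rank\sigma$. Factor it as $P^TP$.
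\end{proof}

We thus need solutions of Eq.~\ref{eq:pair} in which both matrices have low rank. A power saving would follow if a small solution could be raised to a tensor power. This fails, because the product of two copies of Eq.~\ref{eq:pair} contains mixed terms $\rho\otimes\sigma^\Gamma$, which need not be positive either before or after applying $\Gamma$. We instead use a richer relation that does survive tensor products.

\subsection{A binding core from Gauss sums}

Let $k$ be a power of $16$, let $F$ be the field with $k$ elements, and put $K=k-1$. Write $e(x)=(-1)^{\Tr x}$, where $\Tr$ is the trace to $\F_2$. A \emph{core of shape} $(n_a,n_b)$ consists of two families $(X_t)_{t\in F}$ and $(Y_t)_{t\in F}$ of Hermitian positive semidefinite matrices on $\C^{n_a}\otimes\C^{n_b}$ such that
\begin{gather}
X_0=Y_0=(\sqrt k+1)I,\qquad \sum_{t\ne0}X_t=\sum_{t\ne0}Y_t=KI,
\label{eq:C1}\\
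\rank X_t,\ \rank Y_t\le \frac2K\,n_an_b\qquad(t\ne0),
\label{eq:C2}\\
Y_s^\Gamma=\frac1{\sqrt k}\sum_{t\in F}e(st)\,X_t\qquad(s\in F).
\label{eq:C3}
\end{gather}
In a core, the partial transpose acts as the Fourier transform of $F$. The two matrices at the origin are multiples of the identity, and all the others have low rank.

\begin{lemma}\label{lem:core}
For every such $k$, there are cores of shapes $(K,2^K)$ and $(2^K,K)$.
\end{lemma}

The construction generalizes the Hurwitz matrix equations by replacing their minus sign with arbitrary phases. Given numbers $\theta_{ij}=\bar\theta_{ji}$ of modulus one, we construct $2^{K+1}\times2^K$ matrices $U_1,\dots,U_K$ and $V_1,\dots,V_K$ with
\begin{equation}
U_i^*U_i=V_i^*V_i=I,\qquad U_i^*U_j=\theta_{ij}\,V_j^*V_i\quad(i\ne j)
\label{eq:twisted}
\end{equation}
(Appendix~\ref{app:phases}). Let $\chi_1,\dots,\chi_K$ be the multiplicative characters of $F$. For $t\neq0$, we define the blocks of $X_t$ and $Y_t$ by
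\begin{equation}
(X_t)_{ij}=\bar\chi_i(t)\chi_j(t)\,U_i^*U_j,\qquad
(Y_t)_{ij}=\bar\chi_i(t)\chi_j(t)\,V_i^*V_j .
\label{eq:XY}
\end{equation}
The Fourier transform sends a nontrivial character to its conjugate, multiplied by a Gauss sum. Choosing $\theta_{ij}$ to cancel that Gauss sum gives Eq.~\ref{eq:C3} (Appendix~\ref{app:core}).

\subsection{Sparse combinations of the cores}

Take $m\ge1$ cores over $F$, possibly of different shapes. Group their first factors into $\C^{n_a}$ and their second factors into $\C^{n_b}$. For a word $\vt\in F^m$, put
\[
X_{\vt}=X^{(1)}_{t_1}\otimes\dots\otimes X^{(m)}_{t_m},\qquad
Y_{\vt}=Y^{(1)}_{t_1}\otimes\dots\otimes Y^{(m)}_{t_m}.
\]
Let $q=k^{m/4}$, which is a power of two, and let $\vs\cdot\vt=\sum_is_it_i$. The partial transpose acts on each core separately, so Eqs.~\ref{eq:C1} and \ref{eq:C3} give
\begin{equation}
Y_{\vs}^\Gamma=\frac1{q^2}\sum_{\vt\in F^m}e(\vs\cdot\vt)X_{\vt},\qquad
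X_{\vz}=Y_{\vz}=(\sqrt k+1)^mI .
\label{eq:product}
\end{equation}
To keep track of the ranks, set $w(0)=1$, $w(t)=2/K$ for $t\ne0$, and $w(\vt)=\prod_iw(t_i)$. Then
\begin{equation}
\rank X_{\vt},\ \rank Y_{\vt}\le w(\vt)\,n_an_b,\qquad \sum_{\vt\in F^m}w(\vt)=3^m .
\label{eq:weights}
\end{equation}
The total $3^m$ does not depend on $k$. For large $k$, it can therefore be outweighed by keeping only a fraction $1/q=k^{-m/4}$ of the words. The words we keep are the nonzero points of an elliptic quadric in $\F_q^4$, a space with the same number of elements as $F^m$ (Appendix~\ref{app:quadric}).

\begin{lemma}\label{lem:quadric}
There are sets $\mathcal S,\mathcal T\subset F^m$ such that, for every $\vt\in F^m$,
\begin{equation}
\mathbf 1_{\mathcal T}(\vt)+\frac1{q^2}\sum_{\vs\in\mathcal S}e(\vs\cdot\vt)
=(q-1)\Big(\delta_{\vt,\vz}+\frac1{q^2}\Big),
\label{eq:quadric}
\end{equation}
and such that
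\begin{equation}
\sum_{\vt\in\mathcal T}w(\vt)+\sum_{\vs\in\mathcal S}w(\vs)\le\frac{2\cdot3^m}{q+1}.
\label{eq:sparse}
\end{equation}
\end{lemma}

The right side of Eq.~\ref{eq:quadric} is a point mass plus a constant. By Eq.~\ref{eq:product}, the cores turn each of these into a multiple of the identity.

\begin{proposition}\label{prop:power}
Suppose that the shapes of $m\ge1$ cores over $F$ multiply to $(n_a,n_b)$. Then there is a formula of size
\[
\Big[\,n_a,\ n_b,\ 4\big(3/k^{1/4}\big)^m\,n_an_b\,\Big]
\]
whose Gram matrix has operator norm at most $2k^{m/4}$.
\end{proposition}

\begin{proof}
Define the positive semidefinite matrices
\[
\rho=\sum_{\vt\in\mathcal T}X_{\vt},\qquad\sigma=\sum_{\vs\in\mathcal S}Y_{\vs}.
\]
Multiply Eq.~\ref{eq:quadric} by $X_{\vt}$ and sum over $\vt$. By Eq.~\ref{eq:product},
\begin{equation}
\rho+\sigma^\Gamma=(q-1)\big(X_{\vz}+Y_{\vz}^\Gamma\big)=2(q-1)(\sqrt k+1)^m\,I .
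\label{eq:identity}
\end{equation}
By Eqs.~\ref{eq:weights} and \ref{eq:sparse}, $\rank\rho+\rank\sigma\le2\cdot3^mn_an_b/q$. Lemma~\ref{lem:pair} now gives a formula of the stated size.

For the norm, Eq.~\ref{eq:C1} shows that $\sum_{\vt}X_{\vt}=\sum_{\vt}Y_{\vt}=(k+\sqrt k)^mI=q^2(\sqrt k+1)^mI$. This matrix dominates both $\rho$ and $\sigma$. Hence $\|W\|\le q^2/(q-1)\le2q$.
\end{proof}

Now choose $k=256$, so that $3/k^{1/4}=3/4$. Take $j$ cores of each of the two shapes in Lemma~\ref{lem:core}, and write $D=255\cdot2^{255}$. Proposition~\ref{prop:power} gives a formula of size
\begin{equation}
\big[\,D^j,\ D^j,\ 4\,(9/16)^jD^{2j}\,\big].
\label{eq:balanced}
\end{equation}
Since $D^{0.003}<2^{0.789}<16/9$, this is the power saving of Theorem~\ref{thm:main} when $N$ is a power of $D$. Taking $k$ large and all the cores of the same shape gives Theorem~\ref{thm:unequal}. Arbitrary lengths are treated in Appendix~\ref{app:lengths}, and rational coefficients in Appendix~\ref{app:rational}.

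\subsection{Extension to smaller compositions and to more than two items}

When $N_c$ is too small for Theorem~\ref{thm:main}, we can apply the new binding block by block, as \citet{hs} did with the octonions (Appendix~\ref{app:corollaries}).

\begin{corollary}\label{cor:tradeoff}
For all $N_c\ge N\ge1$, there is a quadratic binding with shared weights whose errors under $L=1$ satisfy
\[
\ell_a=\ell_b\le\max\left\{\frac2{N+2},\ 250\Big(\frac N{N_c}\Big)^{1.003}\right\}.
\]
\end{corollary}

For comparison, the unbiased extended octonion binding has single-pair error $N/(4N_c)$. Its error, like those of the tensor-HRR and random bindings, is inversely proportional to the expansion ratio $N_c/N$. Corollary~\ref{cor:tradeoff} shows that this exponent is not optimal.

Nested structures require more than two items to be bound together. The tensor product of $h$ items takes $N^h$ neurons. Repeated use of Theorem~\ref{thm:main} makes the exponent sublinear in $h$.

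\begin{corollary}\label{cor:many}
If $h$ is a power of two, there is a real multilinear binding of $h$ vectors in $\R^N$, with at most $(30N)^{h^{0.998}}$ outputs, such that $\|\vc\|=\|\va_1\|\cdots\|\va_h\|$. If the other items are known and nonzero, each item is recovered exactly, up to a known scalar, by applying the transposed weights.
\end{corollary}

\section{The lossless binding under $L>1$}

With several stored pairs, the retrieved vector also contains interference from the other pairs. We use the unbiased normalization, in which the binding and unbinding tensors are all $P/\sqrt N$ (Appendix~\ref{app:many}).

\begin{proposition}\label{prop:L}
For the real formula constructed in Theorem~\ref{thm:main}, and for every $L\ge1$,
\[
\ell_a=\ell_b=\frac2N+(L-1)\,\kappa,\qquad\text{where}\quad\frac N{N_c}\le\kappa\le2N^{-0.984}.
\]
\end{proposition}

The error thus tends to zero whenever $L=o(N^{0.984})$, and no dictionary is needed. However, we have not shown that $\kappa$ attains the lower bound $N/N_c$, as it does for the extended octonion binding. Under $L\ge2$, the interference dominates the first term, and we claim no improvement over the earlier bindings at the same $N_c$.

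\section{Discussion}

We have shown that the single-pair accuracy of the tensor product can be reached with $O(N^{1.997})$ neurons, using a quadratic binding whose weights also perform both unbindings. Equivalently, the real Hurwitz problem has exponent strictly below two. Because the coefficients can be made rational, the same bound holds over every field of characteristic zero.

The closest earlier construction is that of \citet{hrubes}. He combined products of anticommuting matrices with a low-rank matrix that cancels the unwanted cross terms. We follow that general plan. His low-rank matrix need not be positive semidefinite, which is why his formula uses complex coefficients. To obtain positivity, we replace the commutation signs by Gauss sums. This turns the partial transpose into a Fourier transform, and reduces the problem to finding the sparse nonnegative solution in Lemma~\ref{lem:quadric}.

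The separate ingredients are classical. The matrices in Eq.~\ref{eq:twisted} come from the construction of \citet{jw}, with phases in place of signs; arbitrary signs were used in a similar way by \citet{speicher}. The Fourier transform of the elliptic quadric is well known from two-weight codes \citep{ck}. Eq.~\ref{eq:quadric} exhibits a nonnegative function whose transform is essentially nonpositive, and so it is a finite relative of the sign uncertainty problem of \citet{cg}. What is new here is the core, and its use to convert that identity into a sum of squares.

The result concerns scaling, and it is not a proposal for a neural circuit. Our smallest balanced block already has dimension close to $2^{263}$. At realistic sizes, the construction gives no advantage over the octonion binding.

The true exponent remains open. \citet{hwy13} proved a lower bound of order $N^{6/5}$ for integer coefficients. More recently, Liu and Sra obtained superlinear lower bounds for the sum-of-squares problem of \citet{hwy11}, as reported by \citet{raz}. We do not know whether real formulas can reach the exponent $\sqrt2$ that is available with negative squares. Nor do we know whether a power saving is possible with integer coefficients, or with a Gram matrix proportional to a projection. The latter would give $\kappa=N/N_c$ in Proposition~\ref{prop:L}, and so would combine lossless retrieval of one pair with the least possible interference among many.

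\appendix
\section*{{\LARGE Appendix}}

\section{Unbinding errors}

\subsection{The smallest error under $L=1$}\label{app:floor}

We prove Proposition~\ref{prop:floor}. Averaging over $\va$ gives
\[
\ell_a=\frac1N\left\langle\|I-Q_{\vb}^TP_{\vb}\|_F^2\right\rangle .
\]
Each entry of $Q_{\vb}^TP_{\vb}$ is a quadratic form $\vb^TS\vb$ with $S$ symmetric. Writing $\tau=\tr S$, a diagonal entry contributes
\[
\left\langle(1-\vb^TS\vb)^2\right\rangle=(1-\tau)^2+2\|S\|_F^2\ \ge\ (1-\tau)^2+\frac{2\tau^2}N\ \ge\ \frac2{N+2},
\]
with equality throughout only for $S=I/(N+2)$. An off-diagonal entry makes a positive contribution unless it vanishes identically. Hence $\ell_a\ge2/(N+2)$, with equality if and only if $Q_{\vb}^TP_{\vb}=\|\vb\|^2I/(N+2)$ for all $\vb$.

When $Q=P$, this matrix is symmetric. The condition is then equivalent to $(N+2)\|P(\va,\vb)\|^2=\|\va\|^2\|\vb\|^2$. The same argument applies to $\ell_b$. \qed

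\subsection{The error under $L>1$}\label{app:many}

We prove Proposition~\ref{prop:L}. For any formula $P$ of size $[N,N,N_c]$, the unbiased normalization gives
\[
\hat\va_1-\va_1=\Big(\frac{\|\vb_1\|^2}N-1\Big)\va_1+\frac1N\sum_{\mu=2}^LP_{\vb_1}^TP(\va_\mu,\vb_\mu).
\]
The $L$ terms are uncorrelated, because each is linear in a different $\va_\mu$. The first contributes $2/N$ to $\ell_a$. For $\mu\ge2$, the $i$-th coordinate of $P_{\vb_1}^TP(\va_\mu,\vb_\mu)$ is
\[
\sum_{j,i',j'}W_{ij,i'j'}\,(\vb_1)_j(\va_\mu)_{i'}(\vb_\mu)_{j'} .
\]
The mean squared norm of this vector is therefore $\|W\|_F^2$. This gives the stated expression for $\ell_a$ with $\kappa=\|W\|_F^2/N^3$, and the calculation for $\ell_b$ is identical.

All diagonal entries of $W$ equal one, so $\tr W=N^2$. Since $W$ is positive semidefinite and has rank at most $N_c$,
\[
\frac{N^4}{N_c}\le\|W\|_F^2\le N^2\|W\| .
\]
Appendix~\ref{app:lengths} shows that our formula has $\|W\|\le2N^{0.016}$, which completes the proof. \qed

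\section{Construction of the cores and of the sparse sets}

\subsection{Hurwitz equations with prescribed phases}\label{app:phases}

Let $\theta_{ij}=\bar\theta_{ji}$ have modulus one for $i\ne j$. Label the standard basis $v_x$ of $\C^{2^K}$ by the subsets $x\subset\{1,\dots,K\}$, and define
\[
E_iv_x=\begin{cases}
\Big(\prod_{h\in x,\ h<i}\theta_{hi}\Big)\,v_{x\cup\{i\}}& \text{if } i\notin x,\\[4pt]
0&\text{if } i\in x .
\end{cases}
\]
Then $E_i^*E_i$ is the projection onto the subsets that omit $i$, and $E_iE_i^*$ is the projection onto those that contain $i$. We claim that
\begin{equation}
E_i^*E_j=\theta_{ij}\,E_jE_i^*\qquad(i\ne j).
\label{eq:E}
\end{equation}

Suppose first that $i<j$. Both products annihilate $v_x$ unless $i\in x$ and $j\notin x$. In that case, both remove $i$ and insert $j$. The phase supplied by $E_i^*$ depends only on the elements below $i$, so it is the same in either order. The phase supplied by $E_j$ contains the factor $\theta_{ij}$ exactly when $E_j$ acts first, and is otherwise unchanged. This proves Eq.~\ref{eq:E} for $i<j$. Taking adjoints proves it for $i>j$.

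Let $J=J^*=J^{-1}$ be the permutation matrix that sends each subset to its complement, and put
\[
U_i=\begin{pmatrix}E_i\\ JE_iJ\end{pmatrix},\qquad
V_i=\begin{pmatrix}E_i^*\\ JE_i^*J\end{pmatrix}.
\]
Conjugation by $J$ exchanges the two complementary projections $E_i^*E_i$ and $E_iE_i^*$. Hence $U_i^*U_i=V_i^*V_i=I$. For $i\ne j$, Eq.~\ref{eq:E} gives
\[
U_i^*U_j=E_i^*E_j+JE_i^*E_jJ=\theta_{ij}\big(E_jE_i^*+JE_jE_i^*J\big)=\theta_{ij}V_j^*V_i .
\]
This establishes Eq.~\ref{eq:twisted}.

\subsection{The Fourier relation}\label{app:core}

We prove Lemma~\ref{lem:core}. For a nontrivial multiplicative character $\chi$ of $F$, define the normalized Gauss sum $g(\chi)=k^{-1/2}\sum_{t\ne0}e(t)\chi(t)$. A change of variable, together with $\sum_{t\neq0}\chi(t)=0$, gives
\begin{equation}
\frac1{\sqrt k}\sum_{t\ne0}e(st)\chi(t)=
\begin{cases}g(\chi)\bar\chi(s)&\text{if }s\ne0,\\0&\text{if }s=0.\end{cases}
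\label{eq:gauss}
\end{equation}
Parseval's identity then shows that $|g(\chi)|=1$. Since $e$ is real, $g(\bar\chi)=\overline{g(\chi)}$. We may therefore apply Appendix~\ref{app:phases} with
\[
\theta_{ij}=\overline{g(\bar\chi_i\chi_j)}\qquad(i\neq j).
\]
Define $X_t,Y_t$ by Eq.~\ref{eq:XY} for $t\ne0$, and set $X_0=Y_0=(\sqrt k+1)I$.

\paragraph{Positivity and rank.}
For $t\ne0$, we have $X_t=T_t^*T_t$, where
\[
T_t=\big[\chi_1(t)U_1,\ \dots,\ \chi_K(t)U_K\big]
\]
has $2^{K+1}$ rows and $K2^K$ columns. The same holds for $Y_t$, with $V_i$ in place of $U_i$. This gives positivity and Eq.~\ref{eq:C2}. The diagonal blocks of $X_t$ and $Y_t$ equal $I$, and each off-diagonal block sums to zero over $t\ne0$. This gives Eq.~\ref{eq:C1}.

\paragraph{Off-diagonal blocks of Eq.~\ref{eq:C3}.}
Let $i\ne j$. For $s\ne0$, Eqs.~\ref{eq:gauss} and \ref{eq:twisted} give
\begin{align*}
\frac1{\sqrt k}\sum_{t\in F}e(st)(X_t)_{ij}
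&=g(\bar\chi_i\chi_j)\,\chi_i(s)\bar\chi_j(s)\,U_i^*U_j\\
&=\bar\chi_j(s)\chi_i(s)\,V_j^*V_i=(Y_s)_{ji}=(Y_s^\Gamma)_{ij}.
\end{align*}
For $s=0$, both sides vanish.

\paragraph{Diagonal blocks of Eq.~\ref{eq:C3}.}
The sum $\sum_{t\ne0}e(st)$ equals $-1$ for $s\ne0$ and $k-1$ for $s=0$. Therefore
\[
\frac1{\sqrt k}\sum_{t\in F}e(st)(X_t)_{ii}
=\frac{\sqrt k+1+\sum_{t\neq0}e(st)}{\sqrt k}\,I
=\begin{cases}I&\text{if }s\ne0,\\(\sqrt k+1)I&\text{if }s=0.\end{cases}
\]
In both cases this is $(Y_s)_{ii}$. We have constructed a core of shape $(K,2^K)$.

\paragraph{The other shape.}
Let $\Sigma$ be the permutation matrix that exchanges the two tensor factors. Put $X_t'=\Sigma X_t\Sigma^T$ and $Y_t'=\Sigma Y_t^T\Sigma^T$. Full transposition preserves positivity and rank, so these matrices are positive semidefinite and satisfy Eqs.~\ref{eq:C1} and \ref{eq:C2}. Transposing the second factor of $Y_s^T$ gives $Y_s^\Gamma$. Hence $(Y_s')^\Gamma=\Sigma Y_s^\Gamma\Sigma^T$, and Eq.~\ref{eq:C3} holds as well. This is a core of shape $(2^K,K)$. \qed

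\subsection{The elliptic quadric}\label{app:quadric}

We prove Lemma~\ref{lem:quadric}. Let $e_q(x)=(-1)^{\Tr x}$ for $x\in\F_q$. On the four-dimensional $\F_q$-space $\mathcal V=\F_q\times\F_q\times\F_{q^2}$, consider the quadratic form
\[
\omega(x,y,z)=xy+z^{q+1}.
\]
Its polar form
\[
\beta(u,u')=\omega(u+u')+\omega(u)+\omega(u')=xy'+x'y+z^qz'+z(z')^q
\]
is nondegenerate. For a function $f$ on $\mathcal V$, define
\[
\hat f(v)=\frac1{q^2}\sum_{u\in\mathcal V}e_q(\beta(u,v))f(u).
\]

\paragraph{The Fourier identity.}
Fix $\lambda\in\F_q\setminus\{0\}$. We have $\sum_{x,y}e_q(\lambda xy)=q$. The norm $z^{q+1}$ takes each nonzero value in $\F_q$ exactly $q+1$ times, so $\sum_ze_q(\lambda z^{q+1})=1-(q+1)=-q$. Thus $\sum_ue_q(\lambda\omega(u))=-q^2$. Since
\[
\lambda\,\omega(u)+\beta(u,v)=\lambda\,\omega(u+v/\lambda)+\omega(v)/\lambda ,
\]
the transform of $e_q(\lambda\omega)$ is $-e_q(\omega/\lambda)$.

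Let $Z=q^{-1}\sum_{\lambda\in\F_q}e_q(\lambda\omega)$, which is the indicator of $\{\omega=0\}$. Let $\delta$ be the indicator of the origin. The constant function $1$ has transform $q^2\delta$, so
\[
\hat Z=\frac1q\big(q^2\delta-(qZ-1)\big)=q\delta-Z+\frac1q .
\]
Put $\mathcal C=\{u\ne0:\omega(u)=0\}$. Then $\mathbf 1_{\mathcal C}=Z-\delta$ and $\hat\delta=q^{-2}$, which gives
\begin{equation}
\mathbf 1_{\mathcal C}+\widehat{\mathbf 1_{\mathcal C}}=(q-1)\Big(\delta+\frac1{q^2}\Big).
\label{eq:cone}
\end{equation}
Evaluating at the origin shows that $|\mathcal C|=(q-1)(q^2+1)$. Hence $\mathcal C$ contains a fraction $1/(q+1)$ of the nonzero vectors.

\paragraph{Choice of coordinates.}
The spaces $\mathcal V$ and $F^m$ both have $q^4$ elements. They carry the nondegenerate $\F_2$-bilinear pairings $\Tr\beta(u,v)$ and $\Tr(\vs\cdot\vt)$. Every $\F_2$-linear bijection $\phi:\mathcal V\to F^m$ therefore has a unique dual bijection $\phi':\mathcal V\to F^m$ satisfying
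\[
e\big(\phi'(u)\cdot\phi(v)\big)=e_q\big(\beta(u,v)\big)\qquad\text{for all }u,v .
\]
For any $\phi$, the sets $\mathcal T=\phi(\mathcal C)$ and $\mathcal S=\phi'(\mathcal C)$ satisfy Eq.~\ref{eq:quadric}, by Eq.~\ref{eq:cone}.

Choose $\phi$ uniformly at random. The map $\phi\mapsto\phi'$ is one-to-one, so $\phi'$ is also uniform. Each nonzero word then lies in $\mathcal T$ with probability $1/(q+1)$, and likewise in $\mathcal S$. The zero word lies in neither. By Eq.~\ref{eq:weights}, the left side of Eq.~\ref{eq:sparse} has expectation at most $2\cdot3^m/(q+1)$. Some choice of $\phi$ therefore satisfies that bound. \qed

\section{Formulas of arbitrary size}

\subsection{Arbitrary lengths}\label{app:lengths}

We use two standard operations. Setting input coordinates to zero turns a formula into one for shorter vectors, and replaces its Gram matrix by a principal submatrix. Also, we may split $\va$ and $\vb$ into blocks, apply a formula to every pair of blocks, and concatenate the outputs. The result is again a formula, and its Gram matrix is block diagonal after reordering the coordinates. Neither operation increases the largest operator norm of the Gram matrices involved.

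\paragraph{Theorem~\ref{thm:main} over the reals.}
Choose $j\ge0$ with $D^j\le N<D^{j+1}$. Eq.~\ref{eq:balanced} holds for $j=0$ too, by ordinary multiplication. Split each vector into $\lceil N/D^j\rceil\le2N/D^j$ blocks of length at most $D^j$. This gives
\[
N_c\le16\Big(\frac9{16}\Big)^jN^2=\frac{256}9\Big(\frac9{16}\Big)^{j+1}N^2
\le\frac{256}9\,D^{-0.003(j+1)}N^2\le29\,N^{1.997}.
\]
For $j\ge1$, Proposition~\ref{prop:power} with $k=256$ and $m=2j$ gives $\|W\|\le2\cdot16^j$. For $j=0$, we have $W=I$. Since $N\ge D^j\ge2^{262j}$, in both cases $\|W\|\le2N^{4/262}\le2N^{0.016}$. \qed

\paragraph{Theorem~\ref{thm:unequal}.}
We may assume that $\varepsilon\le1/4$ and $N_a\ge2$. Choose a power $k$ of $16$ with $K^\varepsilon\ge3$, so that $3K/k^{1/4}\le K^{3/4+\varepsilon}$. Let $m\ge1$ be the smallest integer with $K^m\ge N_a$. Then $K^m\le KN_a$ and $2^m\le N_a$.

Applying Proposition~\ref{prop:power} to $m$ cores of shape $(K,2^K)$ gives a formula of size
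\[
\big[\,K^m,\ 2^{Km},\ 4K^{(3/4+\varepsilon)m}\,2^{Km}\,\big].
\]
If $N_b\ge N_a^K$, then $N_b\ge2^{Km}$, and we can split $\vb$ into at most $2N_b/2^{Km}$ blocks of length at most $2^{Km}$. We obtain
\[
N_c\le8K^{(3/4+\varepsilon)m}N_b\le8K\,N_a^{3/4+\varepsilon}N_b .
\]
The theorem follows with $C=8K$. \qed

\subsection{Rational coefficients}\label{app:rational}

Let $k=256$, and let $\mathbb K=\mathbb Q(e^{2\pi i/255})$, a field of degree $128$ over $\mathbb Q$. Since $\sqrt k=16$, all character values and normalized Gauss sums lie in $\mathbb K$.

In cores of either shape, each $X_t$ and $Y_t$ with $t\ne0$ has the form $T^*T$ for a matrix $T$ over $\mathbb K$ with $2^{K+1}$ rows. Also $X_0=Y_0=17I$. The rank bound in Eq.~\ref{eq:weights} counts exactly the rows of the tensor products of these factorizations. Hence Eq.~\ref{eq:identity} gives, for real $\va,\vb$,
\[
\|\va\|^2\|\vb\|^2=\sum_{\nu=1}^r\lambda_\nu\,f_\nu(\va,\vb)\,\overline{f_\nu(\va,\vb)},
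\qquad r\le2(3/4)^mn_an_b ,
\]
where the $\lambda_\nu$ are positive rationals and the $f_\nu$ are bilinear forms over $\mathbb K$.

Take $\va,\vb$ rational, and apply $\frac1{128}\Tr_{\mathbb K/\mathbb Q}$. The left side is unchanged. Complex conjugation commutes with every automorphism $\tau$ of $\mathbb K$, so $\Tr_{\mathbb K/\mathbb Q}(z\bar z)=\sum_\tau|\tau z|^2$. This is a positive definite rational quadratic form in the $128$ coordinates of $z$. It can be diagonalized over $\mathbb Q$, and every positive rational is a sum of four rational squares by Lagrange's theorem.

Each of the $r$ terms thus becomes a sum of at most $512$ squares of rational bilinear forms. The resulting identity holds at all rational points, so it is a polynomial identity. This multiplies the bound in Eq.~\ref{eq:balanced} by $256$. The operations in Appendix~\ref{app:lengths} preserve rationality, which completes the proof of Theorem~\ref{thm:main}. \qed

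\subsection{Block-wise and repeated binding}\label{app:corollaries}

\paragraph{Corollary~\ref{cor:tradeoff}.}
Put $d=N_c/N$ and $x=(d/29)^{1/0.997}$. If $x\ge N$, then Theorem~\ref{thm:main} and Proposition~\ref{prop:floor} give error $2/(N+2)$. If $x<1$, the claimed bound exceeds one, and $P=0$ suffices.

Otherwise, let $n=\lfloor x\rfloor$. Split both vectors in the same way into $\lceil N/n\rceil$ blocks of lengths $n_i\le n$. Bind only corresponding blocks, using the formula of Theorem~\ref{thm:main} divided by $\sqrt{n_i+2}$. The number of outputs is at most
\[
\sum_i29\,n_i^{1.997}\le29\,n^{0.997}N\le N_c .
\]
Proposition~\ref{prop:floor}, applied to each block, gives
\[
\ell_a=\ell_b=\frac1N\sum_i\frac{2n_i}{n_i+2}\le\frac2N\Big\lceil\frac Nn\Big\rceil\le\frac4n\le\frac8x
\le8\Big(\frac{29}d\Big)^{1.003}\le250\,d^{-1.003}.
\]
Here we used $d\ge29$ and $1/0.997>1.003$. \qed

\paragraph{Corollary~\ref{cor:many}.}
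Let $h=2^p$, and bind the items along a balanced binary tree, using Theorem~\ref{thm:main} at every node. Norms multiply at each node. The dimensions at successive levels satisfy $n_0=N$ and $n_{i+1}\le29n_i^{1.997}$. Since $30\cdot29\le30^{1.997}$, we have $30n_{i+1}\le(30n_i)^{1.997}$. Therefore
\[
n_p\le(30N)^{1.997^p}\le(30N)^{h^{0.998}} .
\]
With the other items fixed and nonzero, the linear map $\va_i\mapsto\vc$ is $\prod_{j\ne i}\|\va_j\|$ times an isometry. Its transpose sends $\vc$ to $\big(\prod_{j\ne i}\|\va_j\|^2\big)\va_i$. \qed

\end{document}
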